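\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,upgreek}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\kl}[2]{\operatorname{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
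\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the polyhedral guarantees\\ for mean-field variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Chewi, and Pooladian showed that the mean-field approximation of a strongly log-concave, log-smooth measure on $\R^d$ is close to the KL minimizer over a polyhedral family of transport maps, and that accelerated gradient descent finds this minimizer. We give a short, elementary proof. Over piecewise linear maps, the entropic part of the error can be minimized exactly, one cell at a time. It then cancels and never has to be estimated. The argument also improves the theorem: for condition number $\kappa$ and accuracy $\eps$, it suffices to use $\widetilde O(\kappa^{1/4}d^{5/4}/\eps^{1/2})$ piecewise linear generators, which is below the original bound even for higher-order splines.
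\end{abstract}

\section{Introduction}

This paper gives a short proof of the end-to-end guarantee for mean-field variational inference (VI) due to \citet{JCP}. We begin by recalling the problem and their result.

Given a target $\pi=Z^{-1}e^{-V}$ on $\R^d$, mean-field VI \citep{BKM} asks for the product measure nearest to $\pi$ in KL divergence,
\begin{equation}\label{eq:mfvi}
  \pi^\star\in\argmin_{\mu=\mu_1\otimes\dots\otimes\mu_d}\kl{\mu}{\pi}\,.
\end{equation}
Our only assumption, in force throughout, is theirs:
\begin{equation}\label{wc}\tag{$\mathsf{WC}$}
  V\in C^2(\R^d)\,,\qquad 0\prec\ell I\preceq\nabla^2V\preceq LI\,,\qquad \kappa\defeq L/\ell\,.
\end{equation}
To make \eqref{eq:mfvi} finite-dimensional, \citet{JCP} restrict $\mu$ to images of the standard Gaussian under a polyhedral set of coordinate-wise increasing maps. Write $\pi^\star_\diamond$ for the restricted minimizer, and measure accuracy in the scale-free distance $\sqrt\ell\,W_2$. Their main result (Theorems 5.9 and 5.12 and Corollary 5.14 there) has three parts.
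\begin{enumerate}[label=(\Roman*)]
  \item\label{I} With piecewise linear maps, $\widetilde O(\kappa^2d^{3/2}/\eps)$ generators bring $\pi^\star_\diamond$ within $\eps$ of $\pi^\star$.
  \item\label{II} With higher-order splines, $\widetilde O(\kappa^{3/2}d^{5/4}/\eps^{1/2})$ generators do so.
  \item\label{III} Accelerated projected gradient descent converges linearly to $\pi^\star_\diamond$. With piecewise linear maps, it comes within $\eps$ of $\pi^\star$ in $O(\kappa^{5/2}d^{1/2}\eps^{-1}\log(\sqrt\kappa d/\eps))$ iterations.
\end{enumerate}

Most of the work lies in \ref{I} and \ref{II}. The original proof controls three derivatives of the transport map to $\pi^\star$, using Caffarelli's contraction theorem and comparisons of the median, mean, and mode. It builds two interpolants, the second from quadratic pieces with successive cubic corrections. It then bounds their KL suboptimality by differentiating twice along a Wasserstein geodesic. The entropy dominates this last bound and costs one order of accuracy.

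\subsection*{Main contributions}

\paragraph*{Cancelling the entropy.}
The KL suboptimality of a map is the sum of a potential term and an entropy term. For a piecewise linear map, the entropy term is a sum of functions $s\mapsto as-b\log s$ of the individual slopes, up to a constant. We compare the restricted minimizer with a map whose slopes minimize these functions. The restricted minimizer has the smaller sum and the larger entropy term, so it has the smaller potential term. That term is comparable to the squared Wasserstein error.

It follows that piecewise linear maps are already second-order accurate. They need only $\widetilde O(\kappa^{1/4}d^{5/4}/\eps^{1/2})$ generators (Theorem~\ref{thm:approx}) and $\widetilde O(\kappa^{3/4}d^{1/4}/\eps^{1/2})$ iterations (Corollary~\ref{cor:end}). One argument thus improves on all three bounds, with no splines, third derivatives, or Wasserstein calculus. For completeness, Proposition~\ref{prop:spline} also proves \ref{II} for the spline family itself.

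\paragraph*{Regularity from one identity.}
An increasing transport map on the line preserves the mass of half-lines. This fact gives both Caffarelli's bounds and a second derivative bound free of $\kappa$ (Lemma~\ref{lem:reg}). Beyond basic properties of KL and $W_2$, the only results we import are the Gaussian Poincar\'e inequality and the textbook rates for Euclidean accelerated gradient descent.

\paragraph*{Organization.}
Section~\ref{sec:background} states these standard facts. Section~\ref{sec:main} presents the results and the cancellation argument. The remaining proofs are in Appendix~\ref{app}. We do not revisit the extensions of \citet{JCP} to stochastic gradients and mixtures.

\subsubsection*{Related work}

The polyhedral families and the algorithm are due to \citet{JCP}, and our analysis of the optimization step follows theirs in substance. What is new here is the approximation argument. \citet{GCFP} adapt the original argument to radial maps and use $\widetilde\Theta(\kappa^2/\eps)$ linear pieces. \citet{Nyl} also use piecewise affine maps for mean-field VI, but treat the entropy by proximal steps. Their number of outer iterations does not depend on the mesh, so our iteration count is an improvement for the projected method only.

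Existence and uniqueness of $\pi^\star$ were established by \citet{LMY}. \citet{SWGN} study \eqref{eq:mfvi} as a convex problem over transport maps and derive stability from its first-order condition, which is our \eqref{eq:foc}. The splitting of KL into two non-negative remainders is familiar from transport proofs of functional inequalities \citep{Tal,CE}; see also \citet{Li}.

In finite element theory, it is classical that the $L^2$ error is one order smaller than the energy error, and this is usually shown by Aubin--Nitsche duality \citep{BS}. Our comparison map is a nonlinear analogue of the elliptic projection of \citet{Whe}. Cell-wise harmonic means appear in one-dimensional finite element methods in \citet{BO}. Finally, the first derivative bounds in Lemma~\ref{lem:reg} are the univariate case of \citet{Caf}. The second derivative bound rests on a standard tail estimate for log-concave densities \citep[cf.][]{Bob}; for integrated bounds in any dimension, see \citet{Kol}.

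\section{Background on transport maps and optimization}\label{sec:background}

We identify measures with their densities. Let $\gamma$ be the standard Gaussian on $\R$ and $\rho\defeq\gamma^{\otimes d}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(\rho)$ or $L^2(\gamma)$. Implied constants are universal, and $\widetilde O$ also hides logarithms. For Lipschitz $u:\R\to\R$ and $R\ge0$, the Gaussian Poincar\'e inequality \citep[Proposition 4.1.1]{BGL} and the Gaussian tail bound read
\begin{equation}\label{eq:gauss}
  \Bigl\|u-\int u\dd\gamma\Bigr\|\le\|u'\|\,,\qquad \gamma(\R\setminus[-R,R])\le e^{-R^2/2}\,.
\end{equation}

Let $\cT$ be the set of maps $T(x)=(T_1(x_1),\dots,T_d(x_d))$ whose components are increasing and bi-Lipschitz. Monotone couplings are optimal on the line, and the quadratic cost adds over coordinates. Hence
\begin{equation}\label{eq:iso}
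  W_2(S_\sharp\rho,T_\sharp\rho)=\|S-T\|\,,\qquad S,T\in\cT\,.
\end{equation}
By a change of variables, with $c\defeq\log Z+\int\log\rho\dd\rho$,
\begin{equation}\label{eq:F}
  F(T)\defeq\kl{T_\sharp\rho}{\pi}=\int V(T)\dd\rho-\sum_{i=1}^d\int\log T_i'\dd\gamma+c\,.
\end{equation}
In particular, $F$ is $\ell$-strongly convex on $\cT$ in the norm $\|\cdot\|$.

Next, let $G$ be a function on a finite-dimensional Euclidean affine space that is $\ell$-strongly convex and $M$-smooth, meaning that its first-order Taylor remainder at increment $z$ lies between $\frac\ell2\|z\|^2$ and $\frac M2\|z\|^2$. Let $x_\star$ minimize $G$ over a closed convex set $K$. Starting from $y_0=x_0\in K$, accelerated projected gradient descent is the iteration
\begin{equation}\label{eq:apgd}
  x_{t+1}=\proj_K\bigl(y_t-M^{-1}\nabla G(y_t)\bigr)\,,\qquad y_{t+1}=x_{t+1}+\theta_t\,(x_{t+1}-x_t)\,.
\end{equation}

\begin{theorem}[{\citealp[Theorems 10.42 and 10.34]{Beck}}]\label{thm:beck}
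Let $q\defeq M/\ell$, $\Delta_t\defeq G(x_t)-G(x_\star)$, and $t\ge1$.
\begin{enumerate}[label=(\alph*)]
  \item If $\theta_t\equiv\frac{\sqrt q-1}{\sqrt q+1}$, then $\Delta_t\le(1-q^{-1/2})^t\,\bigl(\Delta_0+\frac\ell2\|x_0-x_\star\|^2\bigr)$.
  \item If $\theta_t=\frac{s_t-1}{s_{t+1}}$, where $s_0=1$ and $s_{t+1}=\frac12(1+\sqrt{1+4s_t^2})$, then $\Delta_t\le\frac{2M}{(t+1)^2}\,\|x_0-x_\star\|^2$.
\end{enumerate}
\end{theorem}

\section{Guarantees for mean-field variational inference}\label{sec:main}

We first describe $\pi^\star$ and its transport map, then bound the distance from $\pi^\star$ to $\pi^\star_\diamond$, and finally compute $\pi^\star_\diamond$. Throughout, $\alpha\defeq1/\sqrt L$ and $\beta\defeq1/\sqrt\ell$.

\subsection{The mean-field solution}\label{sec:mf}

The marginals of $\pi^\star$ inherit \eqref{wc} through the classical mean-field equations.

\begin{proposition}\label{prop:mf}
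Problem \eqref{eq:mfvi} has a minimizer. Every minimizer $\pi^\star$ has marginals $\pi^\star_i\propto e^{-V_i}$, where
\[
  V_i(y_i)\defeq\int V(y)\prod_{j\ne i}\pi_j^\star(\mathrm{d}y_j)\,,\qquad V_i\in C^2(\R)\,,\qquad \ell\le V_i''\le L\,.
\]
\end{proposition}

Fix a minimizer $\pi^\star$; uniqueness will follow from Lemma~\ref{lem:identity}. Let $\tau_i$ be the increasing map from $\gamma$ to $\pi_i^\star$, and set $T^\star(x)\defeq(\tau_1(x_1),\dots,\tau_d(x_d))$.

\subsection{Regularity of transport maps on the line}\label{sec:reg}

\begin{lemma}\label{lem:reg}
Let $\nu\propto e^{-W}$, where $W\in C^2(\R)$ and $\ell\le W''\le L$. Let $\tau$ be the increasing map from $\gamma$ to $\nu$, and put $w\defeq\nu\circ\tau=\gamma/\tau'$. Then, for all $x\in\R$,
\[
  \alpha\le\tau'(x)\le\beta\,,\qquad |\tau''(x)|\le\beta\,(1+|x|)\,,\qquad |w'(x)|\le(1+|x|)\,w(x)\,.
\]
\end{lemma}

The proof, in Appendix~\ref{app:reg}, equates the tails of $\gamma$ at $x$ with those of $\nu$ at $\tau(x)$ and applies Taylor's theorem to $W$. The lemma applies to each $\tau_i$, so $T^\star\in\cT$. We write $w_i\defeq\pi_i^\star\circ\tau_i=\gamma/\tau_i'$.

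\subsection{Approximation with piecewise linear maps}\label{sec:approx}

For $T\in\cT$, define the potential term and the entropy term
\begin{align*}
  B(T)&\defeq\int\bigl[V(T)-V(T^\star)-\langle\nabla V(T^\star),T-T^\star\rangle\bigr]\dd\rho\,,\\
  H(T)&\defeq\sum_{i=1}^d\int\varphi(T_i'/\tau_i')\dd\gamma\,,\qquad \varphi(r)\defeq r-1-\log r\ge0\,.
\end{align*}
By \eqref{wc},
\begin{equation}\label{eq:B}
  \frac\ell2\,\|T-T^\star\|^2\le B(T)\le\frac L2\,\|T-T^\star\|^2\,.
\end{equation}

\begin{lemma}\label{lem:identity}
For every $T\in\cT$, we have $F(T)-F(T^\star)=B(T)+H(T)$.
\end{lemma}

\begin{proof}
Let $u\defeq T_i-\tau_i$, and note that $w_i'=-V_i'(\tau_i)\,\gamma$. Integrating out the other coordinates and then integrating by parts gives
\begin{equation}\label{eq:foc}
  \int\partial_iV(T^\star(x))\,u(x_i)\,\rho(\mathrm{d}x)=\int V_i'(\tau_i)\,u\dd\gamma=\int u'\,w_i\dd x=\int\Bigl(\frac{T_i'}{\tau_i'}-1\Bigr)\dd\gamma\,.
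\end{equation}
The boundary terms vanish because $u$ is Lipschitz and $w_i\le\gamma/\alpha$. Sum over $i$ and compare with \eqref{eq:F}.
\end{proof}

\paragraph*{The polyhedral set.}
Divide $[-R,R]$ into $J$ cells of length $\delta=2R/J$. Let $\cK\subseteq\cT$ consist of the maps whose components are affine with slope at least $\alpha$ on each cell, and have slope exactly $\alpha$ outside $[-R,R]$. This is the piecewise linear family of \citet{JCP}. Indeed,
\begin{equation}\label{eq:cone}
  \cK=\alpha\id+\cone(\cM)+\R^d\,,
\end{equation}
where $\cone$ denotes non-negative combinations and $\cM$ consists of the $Jd$ ramps $x\mapsto\min\{1,(x_i-a)_+/\delta\}\,e_i$, one for each coordinate $i$ and cell $[a,a+\delta]$. The set $\cK$ is finite-dimensional, closed, and convex. So $F$ has a unique minimizer $T_\diamond$ on it, and $\pi_\diamond^\star=(T_\diamond)_\sharp\rho$.

\paragraph*{The cancellation.}
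The region outside $[-R,R]$ contributes the same amount to $H(T)$ for every $T\in\cK$. A cell $I$ on which $T_i$ has slope $s$ contributes
\[
  s\int_Iw_i\dd x-\gamma(I)\log s+\text{const}\,.
\]
This is smallest when $s$ is the harmonic mean of $\tau_i'$ over $I$ with respect to $\gamma$,
\begin{equation}\label{eq:slope}
  s_{i,I}\defeq\frac{\gamma(I)}{\int_Iw_i\dd x}=\frac{\int_I\tau_i'\,w_i\dd x}{\int_Iw_i\dd x}\,.
\end{equation}
Being an average of $\tau_i'$, this slope is at least $\alpha$. Hence $\cK$ contains maps with these slopes, and their additive constants are free.

\begin{proposition}\label{prop:cancel}
If $\hat T\in\cK$ has the slopes \eqref{eq:slope}, then $\|T_\diamond-T^\star\|\le\sqrt\kappa\,\|\hat T-T^\star\|$.
\end{proposition}

\begin{proof}
Over $\cK$, the map $T_\diamond$ minimizes $B+H$ and the map $\hat T$ minimizes $H$. Therefore $B(T_\diamond)\le B(\hat T)$. Now apply \eqref{eq:B}.
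\end{proof}

It remains to bound $\|\hat T-T^\star\|$. The slope \eqref{eq:slope} is a weighted average of $\tau_i'$, and the slope of the linear interpolant of $\tau_i$ is the unweighted average. They differ by a covariance of two quantities that each vary by order $\delta$ on the cell. Appendix~\ref{app:approx} carries out this estimate and obtains our main theorem.

\begin{theorem}[Approximation]\label{thm:approx}
If $\delta\le1$, then
\begin{equation}\label{eq:main}
  \sqrt\ell\,W_2(\pi^\star_\diamond,\pi^\star)\le\sqrt{\kappa d}\,\bigl(3\delta^2+e^{-R^2/4}\bigr)\,.
\end{equation}
In particular, for $0<\eps\le\sqrt{\kappa d}$, the choice
\begin{equation}\label{eq:params}
  N\defeq4\sqrt{\kappa d}/\eps\,,\qquad R\defeq2\sqrt{\log N}\,,\qquad J\defeq\lceil2R\sqrt N\rceil
\end{equation}
gives $\sqrt\ell\,W_2(\pi^\star_\diamond,\pi^\star)\le\eps$ with $|\cM|=Jd=\widetilde O(\kappa^{1/4}d^{5/4}/\eps^{1/2})$.
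\end{theorem}

For larger $\eps$, a bounded number of cells is enough. The theorem proves \ref{I}, and it improves on the size in \ref{II} without changing the family. The next result treats the spline family as well. Nothing else in the paper depends on it.

\begin{proposition}[Splines]\label{prop:spline}
Let $\delta\le1$. Suppose that $\cK'\subseteq\cT$ contains every $T\in\cT$ whose derivatives $T_i'$ are continuous, at least $\alpha$, affine on each cell, and constant on each side of $[-R,R]$. Then any minimizer $S$ of $F$ over $\cK'$ satisfies
\[
  \sqrt\ell\,W_2(S_\sharp\rho,\pi^\star)\le\sqrt{2\kappa d}\,\bigl(4\kappa\delta^2+e^{-R^2/4}\bigr)\,.
\]
\end{proposition}

The higher-order set of \citet[Appendix C.3]{JCP} has $(4J+1)\,d$ generators. It contains the required maps, as one sees by setting its cubic coefficients to zero.\footnote{We read their slope constraint as imposed at every grid point, so that all maps in the set have slope at least $\alpha/2$, as their text states.} With $N,R$ as in \eqref{eq:params} and $J=\lceil4R\sqrt{\kappa N}\rceil$, the error is at most $2\sqrt{2\kappa d}/N\le\eps$. This proves \ref{II} with size $\widetilde O(\kappa^{3/4}d^{5/4}/\eps^{1/2})$.

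\subsection{Computational guarantees}\label{sec:comp}

For the moment, let $\cM$ in \eqref{eq:cone} be any finite family of coordinate-wise maps with non-decreasing Lipschitz components. Put $E\defeq\operatorname{span}(\cM)+\R^d$. The regularity condition of \citet{JCP} is equivalent to
\begin{equation}\label{ups}\tag{$\Upsilon$}
  \sum_{i=1}^d\|S_i'\|^2\le\Upsilon\,\|S\|^2\qquad\text{for all }S\in E\,.
\end{equation}

The extrapolated points in \eqref{eq:apgd} may leave $\cK$, so we extend the objective. Let $h(s)\defeq-\log s$ for $s\ge\alpha$, and continue $h$ by its tangent line for $s<\alpha$. On the affine space $\alpha\id+E$, with the $L^2(\rho)$ metric, define
\[
  G(T)\defeq\int V(T)\dd\rho+\sum_{i=1}^d\int h(T_i')\dd\gamma+c\,.
\]
Then $G=F$ on $\cK$. Run \eqref{eq:apgd} with $K=\cK$ and $M=L\,(1+\Upsilon)$, and let $\mu_t$ be the image of $\rho$ under the $t$-th iterate. In coordinates, this is Algorithm~1 of \citet{JCP} applied to $G$. As they do, we count exact gradient and projection steps.

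\begin{theorem}[Accelerated convergence]\label{thm:acc}
Assume \eqref{ups} and let $q\defeq\kappa\,(1+\Upsilon)$.
\begin{enumerate}[label=(\alph*)]
  \item With the momentum of Theorem~\ref{thm:beck}(a), $\ell\,W_2^2(\mu_t,\pi^\star_\diamond)\le4e^{-t/\sqrt q}\,\kl{\mu_0}{\pi}$.
  \item With the momentum of Theorem~\ref{thm:beck}(b), restarted every $\lceil4\sqrt q\rceil$ steps, any accuracy $W_2(\mu_t,\pi_\diamond^\star)\le\eps<W_2(\mu_0,\pi_\diamond^\star)$ is reached at $t=\lceil4\sqrt q\rceil\,\lceil\log_2(W_2(\mu_0,\pi_\diamond^\star)/\eps)\rceil$.
\end{enumerate}
\end{theorem}

Part (b) gives the iteration bound of their Theorem 5.12; restarting is the standard way to leave only the initial distance inside the logarithm. For piecewise linear maps, \eqref{ups} is the usual inverse inequality for finite elements.

\begin{lemma}\label{lem:ups}
The piecewise linear family satisfies \eqref{ups} with $\Upsilon=12e^{R\delta}/\delta^2$. Under \eqref{eq:params}, $\Upsilon\lesssim N\le J^2$.
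\end{lemma}

Together, these results give \ref{III} with smaller exponents.

\begin{corollary}[End-to-end guarantee]\label{cor:end}
Use the piecewise linear family with the parameters \eqref{eq:params} and the momentum of Theorem~\ref{thm:beck}(a). Start at $\alpha\id+v$, where $|\nabla V(v)|^2\le Ld$; for instance, $v$ may be the mode of $\pi$. Then $\sqrt\ell\,W_2(\mu_t,\pi^\star_\diamond)\le\eps$ and $\sqrt\ell\,W_2(\mu_t,\pi^\star)\le2\eps$ after
\[
  t=O\bigl(\sqrt{\kappa N}\log N\bigr)=O\Bigl(\frac{\kappa^{3/4}d^{1/4}}{\eps^{1/2}}\,\log\frac{4\sqrt{\kappa d}}{\eps}\Bigr)
\]
iterations.
\end{corollary}

\section{Conclusion}

The polyhedral guarantees for mean-field VI follow from comparing the restricted minimizer with a map that minimizes the entropy term. This comparison also shows that the piecewise linear family is second-order accurate.

We leave two questions open. The first is whether the factor $\sqrt\kappa$ in \eqref{eq:main} is needed. The second is whether a similar cancellation is available for the radial maps of \citet{GCFP}, whose entropy depends on the values of the map as well as its slopes.

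\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app}

\subsection{Proofs for Section~\ref{sec:mf}}

\begin{proof}[Proof of Proposition~\ref{prop:mf}]
This is the standard argument. The sublevel sets of $\kl{\cdot}{\pi}$ are weakly compact \citep[Lemma 1.4.3]{DE}, the product measures form a weakly closed set, and $\kl{\rho}{\pi}<\infty$. So a minimizer exists. Any minimizer has finite second moment, by the entropy inequality
\[
  \frac\ell4\int|y|^2\dd\pi^\star\le\kl{\pi^\star}{\pi}+\log\int e^{\ell|y|^2/4}\dd\pi<\infty\,.
\]
Thus $V_i$ is finite, and differentiation under the integral gives $V_i\in C^2$ with $\ell\le V_i''\le L$. Now freeze all marginals but the $i$-th. For $\mu_i$ with finite second moment, the objective equals $\int(V_i+\log\mu_i)\dd\mu_i$ plus a finite constant. Up to another constant, this is the KL divergence of $\mu_i$ from the probability measure proportional to $e^{-V_i}$. That measure is therefore $\pi_i^\star$.
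\end{proof}

\subsection{Proofs for Section~\ref{sec:reg}}\label{app:reg}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The map $\tau$ is the Gaussian distribution function followed by the quantile function of $\nu$. So it is $C^3$, and $\gamma=\tau'\,(\nu\circ\tau)$. With $p\defeq W'(\tau)\,\tau'$, logarithmic differentiation gives
\begin{equation}\label{eq:p}
  w'=-p\,w\,,\qquad \tau''=(p-x)\,\tau'\,.
\end{equation}

Fix $x$ and a sign $\sigma\in\{\pm1\}$, and write $y=\tau(x)$, $a=\tau'(x)$, and $p=p(x)$. Since $\tau$ preserves the mass of half-lines,
\[
  \int_0^\infty\gamma(x+\sigma s)\dd s=a\int_0^\infty\nu(y+\sigma as)\dd s\,.
\]
Divide by $\gamma(x)=a\,\nu(y)$ and bound $W(y+\sigma as)-W(y)$ by Taylor's theorem:
\begin{equation}\label{eq:tails}
  \int_0^\infty e^{-\sigma ps-La^2s^2/2}\dd s\le\int_0^\infty e^{-\sigma xs-s^2/2}\dd s\le\int_0^\infty e^{-\sigma ps-\ell a^2s^2/2}\dd s\,.
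\end{equation}
Choose $\sigma$ with $\sigma p\ge\sigma x$. Then the right inequality forces $\ell a^2\le1$. For the opposite sign, the left inequality forces $La^2\ge1$. Hence $\alpha\le\tau'\le\beta$.

Now take either sign and put $r\defeq1+(\sigma x)_+$. Since $e^z\ge1+z$, the middle integral in \eqref{eq:tails} is at least
\[
  \int_0^\infty e^{-rs}\,\bigl(1+s-s^2/2\bigr)\dd s=\frac1r+\frac1{r^2}-\frac1{r^3}\ge\frac1r\,.
\]
If $\sigma p>0$, the right integral is at most $1/(\sigma p)$. So $\sigma p\le1+(\sigma x)_+$ for both signs. It follows that $|p|$ and $|p-x|$ are both at most $1+|x|$, and \eqref{eq:p} gives the remaining claims.
\end{proof}

\subsection{Proofs for Section~\ref{sec:approx}}\label{app:approx}

For a cell $I$, let $b_I\defeq1+\max_{x\in I}|x|$. Since $\delta\le1$, we have $b_I\le2+|x|$ for all $x\in I$. By the triangle inequality, $\|2+|x|\|\le3$ and $\|(2+|x|)^2\|\le8+\sqrt3\le10$. Recall also that linear interpolation of a $C^2$ function $f$ on $I$ has error at most $\frac{\delta^2}{8}\max_I|f''|$.

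\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Fix a coordinate and drop its index. Let $\bar\tau$ interpolate $\tau$ linearly on each cell and equal $\tau$ outside $[-R,R]$. By Lemma~\ref{lem:reg}, $|\bar\tau-\tau|\le\beta b_I\delta^2/8$ on $I$, so
\begin{equation}\label{eq:interp}
  \|\bar\tau-\tau\|\le\tfrac38\,\beta\delta^2\,.
\end{equation}

Let $\hat\tau$ be the corresponding component of $\hat T$, with its additive constant chosen so that $\int(\hat\tau-\bar\tau)\dd\gamma=0$. Let $U$ be uniform on a cell $I$. By \eqref{eq:slope}, on this cell
\[
  \hat\tau'-\bar\tau'=\frac{\E[\tau'(U)\,w(U)]}{\E w(U)}-\E\tau'(U)=\frac{\Cov(\tau'(U),w(U))}{\E w(U)}\,.
\]
Write $\osc$ for the maximum minus the minimum over $I$. Lemma~\ref{lem:reg} gives
\[
  \osc\tau'\le\beta b_I\delta\,,\qquad \osc w\le\int_I|w'|\dd x\le b_I\delta\,\E w(U)\,.
\]
A standard deviation is at most half the oscillation, so Cauchy--Schwarz yields $|\hat\tau'-\bar\tau'|\le\beta b_I^2\delta^2/4$ on $I$. Outside $[-R,R]$, we have $|\hat\tau'-\bar\tau'|=\tau'-\alpha\le\beta$. By \eqref{eq:gauss},
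\[
  \|\hat\tau-\bar\tau\|\le\|\hat\tau'-\bar\tau'\|\le\beta\,\bigl(\tfrac52\,\delta^2+e^{-R^2/4}\bigr)\,.
\]
Add \eqref{eq:interp} and sum the squares over the coordinates to get $\|\hat T-T^\star\|\le\beta\sqrt d\,(3\delta^2+e^{-R^2/4})$. Proposition~\ref{prop:cancel} and \eqref{eq:iso} now give \eqref{eq:main}. Under \eqref{eq:params}, $\delta^2\le1/N\le1/4$ and $e^{-R^2/4}=1/N$, so the error is at most $4\sqrt{\kappa d}/N=\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spline}]
In the notation of Appendix~\ref{app:reg}, $p'=W''(\tau)\,(\tau')^2+p\,(p-x)$ and $0\le W''(\tau)\,(\tau')^2\le\kappa$. Differentiating \eqref{eq:p} therefore gives
\[
  |\tau'''|=\tau'\,\bigl|(p-x)^2+p\,(p-x)+W''(\tau)\,(\tau')^2-1\bigr|\le3\kappa\beta\,(1+|x|)^2\,.
\]
Let $T_i'$ interpolate $\tau_i'$ linearly on the cells, and extend it continuously by constants. Fix $T_i$ by requiring $\int(T_i-\tau_i)\dd\gamma=0$. Then $\alpha\le T_i'\le\beta$ and $T\in\cK'$. The interpolation and tail bounds give
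\[
  \|T_i'-\tau_i'\|\le\eta\defeq\beta\,\bigl(4\kappa\delta^2+e^{-R^2/4}\bigr)\,.
\]
By \eqref{eq:gauss} and \eqref{eq:B}, $B(T)\le Ld\eta^2/2$. Taylor's theorem gives $\varphi(s/a)\le\frac L2\,(s-a)^2$ for $s,a\ge\alpha$, so $H(T)\le Ld\eta^2/2$ as well. By Lemma~\ref{lem:identity},
\[
  \frac\ell2\,\|S-T^\star\|^2\le B(S)+H(S)\le B(T)+H(T)\le Ld\eta^2\,.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:comp}}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
The function $h$ is convex, and $h'$ is Lipschitz with constant $\alpha^{-2}=L$. Integrating the pointwise Taylor bounds for $V$ and $h$ gives, for $T\in\alpha\id+E$ and $S\in E$,
\[
  \frac\ell2\,\|S\|^2\le G(T+S)-G(T)-\langle\nabla G(T),S\rangle\le\frac L2\,\Bigl(\|S\|^2+\sum_{i=1}^d\|S_i'\|^2\Bigr)\le\frac M2\,\|S\|^2\,.
\]
So Theorem~\ref{thm:beck} applies. Strong convexity and \eqref{eq:iso} give $\frac\ell2\,W_2^2(\mu_t,\pi_\diamond^\star)\le\Delta_t$ for all $t\ge0$. In case (a), it follows that $\Delta_t\le2e^{-t/\sqrt q}\,\Delta_0$, and $\Delta_0\le\kl{\mu_0}{\pi}$ since $F\ge0$. In case (b), up to the first restart,
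\[
  W_2(\mu_t,\pi_\diamond^\star)\le\frac{2\sqrt q}{t+1}\,W_2(\mu_0,\pi_\diamond^\star)\,.
\]
Hence each run of $\lceil4\sqrt q\rceil$ steps at least halves the distance.
\end{proof}

\begin{remark}
The same proof covers the general compatible families of \citet{JCP}, whose maps are gradients of convex functions obeying \eqref{eq:iso}. Replace $\sum_ih(T_i')$ by $\tr h(DT)$, and use the Frobenius norm of $DS$ in \eqref{ups}. The Taylor bounds persist because $h$ and $s\mapsto Ls^2/2-h(s)$ are convex, and hence so are their trace functions on symmetric matrices.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:ups}]
A component $u$ of an element of $E$ has $u'=0$ outside $[-R,R]$. On a cell $I$ it is affine, so $\int_Iu^2\dd x\ge\frac{\delta^2}{12}\int_I(u')^2\dd x$. The density $\gamma$ varies on $I$ by a factor of at most $e^{R\delta}$. Summing over cells and coordinates proves the first claim. Under \eqref{eq:params}, we have $\frac12N^{-1/2}\le\delta\le N^{-1/2}$ and $R\delta\le2\sqrt{(\log N)/N}\le2$, which proves the second.
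\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:end}]
Here $\mu_0=\mathcal N(v,I/L)$, so $\int\log\mu_0\dd\mu_0=-\frac d2\log(2\uppi e/L)$. The upper and lower Taylor bounds for $V$ at $v$ give
\[
  \int V\dd\mu_0\le V(v)+\frac d2\,,\qquad \log Z\le-V(v)+\frac{|\nabla V(v)|^2}{2\ell}+\frac d2\log\frac{2\uppi}{\ell}\,.
\]
Adding the three terms, $\kl{\mu_0}{\pi}\le\frac d2\,(\log\kappa+\kappa)\le\kappa d$. By Theorem~\ref{thm:acc}(a), $\ell\,W_2^2(\mu_t,\pi^\star_\diamond)\le4\kappa d/N^2\le\eps^2$ once $t\ge2\sqrt q\log N$. Lemma~\ref{lem:ups} gives $q\lesssim\kappa N$. Theorem~\ref{thm:approx} and the triangle inequality complete the proof.
\end{proof}

\end{document}
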